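\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hmu}{\hat\mu}

\title{The Exact Price of Boltzmann-Type Exploration on Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boltzmann exploration, $\varepsilon$-greedy and Almost Boltzmann Exploration (ABE) all maximize an empirical mean plus noise that is drawn without looking at the rewards. For every $\alpha>0$, ABE has regret $O(\beta(G)\log^{1+\alpha}T)$ on an undirected feedback graph with independence number $\beta(G)$. We prove a Lai--Robbins theorem for this whole family at $\alpha=0$. On every directed or undirected graph, its optimal asymptotic regret over instances with small gap $\Delta$ is exactly $\lambda(G)\log T/(2\Delta)$. Here $\lambda(G)+1$ is the fractional directed local chromatic number of the complement of $G$. For undirected graphs this is the fractional clique cover number, which is exponentially larger than $\beta(G)$ for almost all graphs. One-way edges are worth at most a constant factor. We also determine, within a factor of four, the optimal regret for every light-tailed noise law. For Boltzmann exploration itself it is $\Theta(d\log^2K\,\log T/\Delta)$, where $d$ is the maximum, over the $K$ arms, of the number of arms that do not reveal it. Finally, on undirected graphs the clique cover barrier persists in the worst-case regret even when the learning rate depends arbitrarily on the data.
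\end{abstract}

\section{Introduction}
Boltzmann exploration pulls arm $k$ at time $t$ with probability
\begin{equation}\label{eq:BE}
p_{t,k}\propto e^{\eta_t\hmu_k},
\end{equation}
where $\hmu_k$ is the empirical mean of arm $k$ and $\eta_t$ is a learning rate. Cesa-Bianchi et al.\ \cite{CGLN} showed that monotone learning rates fail, and attributed the failure to ignoring the uncertainty of the estimates. Their remedy uses the number of observations of each arm, as does Maillard sampling \cite{BJ}.

Gupta et al.\ \cite{ABE} took another route. Their algorithm, ABE, keeps \eqref{eq:BE} and inserts forced exploration at prescribed times. Its regret is $O(K\log^{1+\alpha}T)$ for any $\alpha>0$. When each pull also reveals the rewards of the neighboring arms in an undirected graph $G$ \cite{MS}, the factor $K$ improves to the independence number $\beta(G)$. They left directed graphs open.

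Graph feedback is well understood for unrestricted algorithms. The first stochastic bounds involved clique covers \cite{Caron}, and fractional clique covers appear in adversarial upper bounds \cite{LST}. Later work found the optimal asymptotic constant for Gaussian rewards \cite{WGS} and replaced clique covers by $\beta(G)$, up to logarithms, both for elimination \cite{CHK} and for UCB and Thompson sampling \cite{LTW}. All these stochastic algorithms keep track of how well each arm has been observed.

The appeal of \eqref{eq:BE}, $\varepsilon$-greedy and ABE is that they need no such bookkeeping. Their randomness can be drawn before any reward is seen, and we call such rules \emph{scheduled}. This leads to three questions.
\begin{enumerate}
\item Can a scheduled rule reach $\alpha=0$, and with what leading constant?
\item Is $\beta(G)$ still the right graph parameter there, and what are directed edges worth?
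\item How much does \eqref{eq:BE} itself lose, and can a data-dependent learning rate remove the loss?
\end{enumerate}
We measure an algorithm by its \emph{coefficient} $\Gamma$. This is the constant for which its asymptotic regret, over instances with small gap $\Delta$, is $\Gamma\log T/(2\Delta)$. Without side observations, the optimum over all algorithms is $K-1$ \cite{LR}. Our results are the following.
\begin{enumerate}
\item On every feedback graph, the smallest coefficient of a scheduled rule with additive noise is \emph{exactly} the value $\lambda(G)$ of a linear program (Theorems \ref{thm:lower} and \ref{thm:exact}). The noise may have any joint law across arms and time, and may depend on the horizon. Not knowing the horizon costs a factor of at most four (Theorem \ref{thm:anytime}).
\item On undirected graphs, $\lambda(G)=\kappa(G)-1$, where $\kappa(G)$ is the fractional clique cover number. There the lower bound also covers all nonlinear increasing scores. For almost every graph, $\kappa(G)$ has order $K/\log K$ while $\beta(G)$ has order $\log K$. The guarantee of ABE therefore has no analogue at $\alpha=0$, even if polynomial losses in $\beta(G)$ and $1/\Delta$ are allowed (Corollary \ref{cor:poly}).
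\item Deleting all one-way edges increases $\lambda(G)+1$ by a factor of at most $e$. Under one-sided feedback, $\beta(G)=1$, yet the optimal coefficient is $K-1$, exactly as with no side observations.
\item For each light-tailed noise law, a ratio of two second moments gives the best coefficient over all learning rate schedules within a factor of four. This determines the order of the optimal regret of \eqref{eq:BE} on every graph (Corollary \ref{cor:boltz}).
\item On undirected graphs, any data-dependent learning rate still leaves worst-case regret $\Omega(\sqrt{\kappa(G)T})$ at long horizons, which is tight up to a logarithmic factor (Theorem \ref{thm:minimax}). In contrast, recomputing the independent set of ABE from the current empirical means gives $O(\beta(G)\log T/\Delta)$, still without counts (Theorem \ref{thm:fix}).
\end{enumerate}

The exact price of a different restriction, explore-then-commit, was found in \cite{GKL}. Our two hard instances extend the two-armed examples of \cite{CGLN}. The number $\lambda(G)+1$ was introduced in \cite{KPS} as a bound on Sperner capacity, and it also appears in index coding \cite{SDL}. Our anytime rules explore with probability of order $1/(t\cdot\text{gap}^2)$. Related choices occur in \cite{AL,SS}, and heavy-tailed perturbations of importance-weighted estimates are analyzed in \cite{HIT}.

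\section{Algorithms}
\subsection{Stochastic MAB Problem with Graph-Structured Feedback}
Each of $K\ge2$ arms has a table of i.i.d.\ rewards in $[0,1]$, with mean $\mu_k$ for arm $k$. The tables are independent, and the $n$th observation of an arm is the $n$th entry of its table. We write $\hmu_{k,n}$ for the average of the first $n$ entries and $\hmu_k$ for the average observed before the current round. The best arm is unique. The gap of arm $k$ is $\Delta_k$, and $\Delta$ is the smallest positive gap. If $k_t$ is pulled in round $t$, the regret is $R(T)=\sum_{t\le T}\Delta_{k_t}$.

Pulling $u$ gives one observation of each arm in its out-neighborhood $N(u)\ni u$ in a fixed directed graph $G$. The arms \emph{blind} to $v$ are
\[
B(v)=\{u:v\notin N(u)\}.
\]
Let $V_0=\{v:B(v)\ne\emptyset\}$. We assume that $V_0$ is nonempty, which excludes only full information.

An algorithm may depend on $G$ and $T$, and is \emph{anytime} if it does not use $T$. Define
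\[
r(x)=\sup_{\text{instances with }\Delta\ge x}\ \limsup_{T\to\infty}\frac{\E[R(T)]}{\log T},
\qquad
\Gamma=\limsup_{x\to0}\,2x\,r(x).
\]

A \emph{clique} is a set $C$ with $C\subseteq N(u)$ for every $u\in C$. Given weights $x_C\ge0$ on cliques, put
\[
\mathrm{cover}(v)=\sum_{C\ni v}x_C,\qquad \mathrm{load}(u)=\sum_{C\not\subseteq N(u)}x_C .
\]
Over all weights with $\mathrm{cover}(v)\ge1$ for every $v$, define
\[
\kappa=\kappa(G)=\min\sum_Cx_C,\qquad \lambda=\lambda(G)=\min\max_u\mathrm{load}(u).
\]
Note that $\lambda\ge1$. Arms outside $V_0$ can be covered by singletons at no load. Hence all nonnegative weights satisfy
\begin{equation}\label{eq:lp}
\max_u\mathrm{load}(u)\ge\lambda\min_{v\in V_0}\mathrm{cover}(v).
\end{equation}

\subsection{Scheduled Rules}
A \emph{scheduled rule} observes every arm within its first $t_0$ rounds, for a constant $t_0$. Afterwards it pulls
\[
k_t\in\arg\max_k f_{t,k}(\hmu_k),
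\]
with ties broken arbitrarily. The scores $f_{t,k}$ are random strictly increasing functions. Their joint law is arbitrary, but they are independent of the reward tables.

The rule is \emph{additive} if $f_{t,k}(y)=y+Z_{t,k}$. It has \emph{noise $\xi$} if $Z_t=\xi_t/\eta_t$, where $\xi_t$ is a copy of the random vector $\xi$ and is independent of $\eta_t\in(0,\infty]$. Independent Gumbel noise gives \eqref{eq:BE}. Adding $2$ to one arm forces a pull, so $\varepsilon$-greedy and both versions of ABE are additive scheduled rules.

For $z\in\mathbb R^K$, define the \emph{depth} of $u$ and the \emph{margin} of $v\in V_0$ by
\[
D_u(z)=\max_kz_k-z_u,\qquad M_v(z)=\Big(z_v-\max_{u\in B(v)}z_u\Big)_+ .
\]
They are related by
\begin{equation}\label{eq:DM}
D_u\ge D_v+M_v\qquad\text{whenever $u\in B(v)$ and $M_v>0$.}
\end{equation}
Call $\xi$ \emph{light-tailed} if, for every $u$ and $\epsilon>0$, we have $\PP(D_u(\xi)\ge2z)\le\epsilon\,\PP(D_u(\xi)\ge z)$ for all large $z$. Bounded noise and Gumbel noise qualify. For such noise let
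\[
\Lambda(\xi)=\frac{\max_u\E[D_u(\xi)^2]}{\min_{v\in V_0}\E[M_v(\xi)^2]},
\]
with $\Lambda(\xi)=\infty$ if the denominator vanishes.

\subsection{Three Algorithms}
Each algorithm starts by pulling every arm once. This reveals $G$, so none of them needs the graph in advance.

To explore a clique $C$, Algorithm \ref{alg:exact} gives a bonus to its \emph{observers} $O(C)=\{u:C\subseteq N(u)\}\supseteq C$. Once the estimates are accurate, this is free whenever the best arm is an observer. A rational optimal solution for $\lambda$ gives an integer $m$ and a list of nonempty cliques $C_1,\dots,C_\ell$ with two properties:
\begin{itemize}
\item every arm belongs to at least $m$ of the sets $C_j$;
\item every arm lies outside at most $\lambda m$ of the sets $O(C_j)$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Cooling over cliques (known horizon $T\ge16$)}\label{alg:exact}
\begin{algorithmic}[1]
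\State Set $L=\big(1+(\log\log T)^{-1/2}\big)\log T$.
\For{cycles $i=1,2,\dots$}
\State Set $\theta_i=\sqrt{L/(2mi)}$.
\For{$j=1,\dots,\ell$}
\While{$\theta_i\le1$ and a fresh coin with heads probability $\log^{-4}T$ shows tails}
\State Pull an arm maximizing $\hmu_k$. \Comment{greedy round}
\EndWhile
\State Pull an arm maximizing $\hmu_k+\theta_i\one\{k\in O(C_j)\}$. \Comment{bonus round}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:any} is anytime and accepts any light-tailed noise with $\Lambda(\xi)<\infty$. Its learning rate typically has order $\sqrt t$, as in ABE, but is occasionally much smaller.

\begin{algorithm}[ht]
\caption{Random learning rate}\label{alg:any}
\begin{algorithmic}[1]
\State Set $a=2/\min_{v\in V_0}\E[M_v(\xi)^2]$ and $b=2/\min_{v\in V_0}\E[M_v(\xi)]$.
\For{$t=K+1,K+2,\dots$}
\State Independently draw $U_t$ uniform on $(0,1)$ and a copy $\xi_t$ of $\xi$.
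\State Let $\eta_t>0$ solve $a\eta_t^2+b\eta_t=tU_t$.
\State Pull an arm maximizing $\hmu_k+\xi_{t,k}/\eta_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:fix} is for undirected graphs. It also uses only the time and the empirical means, but it is not a scheduled rule.

\begin{algorithm}[ht]
\caption{Exploration over the current independent set}\label{alg:fix}
\begin{algorithmic}[1]
\For{$t=K+1,K+2,\dots$}
\State Scan the arms by decreasing $\hmu_k$, keeping each arm that has no kept neighbor.
\State Let $k^*$ be the first kept arm.
\State Pull each other kept arm $u$ with probability $\min\big\{\frac1{2K},\frac1t\big(1+\frac{2}{(\hmu_{k^*}-\hmu_u)^2}\big)\big\}$, and otherwise pull $k^*$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}
Lemmas \ref{lem:graph} and \ref{lem:hardy} and Theorem \ref{thm:minimax}(b) are proved in the supplementary material. The first lemma is known \cite{KPS,ST}.

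\begin{lemma}\label{lem:graph}
Every graph satisfies $\kappa/e\le\lambda+1\le\kappa$. If $G$ is undirected, then $\lambda+1=\kappa$.
\end{lemma}

Since $\kappa$ depends only on the two-way edges, one-way edges change $\lambda+1$ by a factor of at most $e$.

\subsection{Lower Bounds}
Fix a scheduled rule and $h>0$. Call a round $t\in(t_0,T]$
\begin{itemize}
\item an \emph{$h$-chance for $v\in V_0$} if $f_{t,v}(\frac12-h)\ge f_{t,u}(\frac12)$ for all $u\in B(v)$;
\item an \emph{$h$-upset of $u$} if $f_{t,k}(\frac12-h)\ge f_{t,u}(\frac12)$ for some $k\ne u$.
\end{itemize}
For an additive rule these conditions read $M_v(Z_t)\ge h$ and $D_u(Z_t)\ge h$. Neither event depends on the instance. Let $P_v(h)$ and $Q_u(h)$ be the expected numbers of chances and upsets, and put
\[
p_v(h)=\liminf_{T\to\infty}\frac{P_v(h)}{\log T},\qquad q_u(h)=\limsup_{T\to\infty}\frac{Q_u(h)}{\log T}.
\]
We first show that upsets must be rare and that chances must be frequent.

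\begin{lemma}\label{lem:upset}
For $0<h'<h\le\frac12$, we have $q_u(h)\le r(h')/h'$.
\end{lemma}
\begin{proof}
Let $u$ always pay $\frac12$ and let every other arm always pay $\frac12-h'$. Scores are strictly increasing, so $u$ is not pulled in an $h$-upset. Thus $\E[R(T)]\ge h'Q_u(h)$.
\end{proof}

\begin{lemma}\label{lem:chance}
Suppose that $r(x)<\infty$ for all $x>0$. For $v\in V_0$ and $0<h\le\frac14$,
\[
p_v(h)\ge\frac1{\kl(\frac12-h,\frac12)}-4r(\tfrac14),
\]
where $\kl$ is the Bernoulli relative entropy.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,\frac14)$ and $u_0\in B(v)$. Let $v$ be Bernoulli with mean $\frac12+\delta$. Let the arms of $B(v)$ always pay $\frac12$, and let the remaining arms always pay $0$.

Let $\Pi$ count the rounds that are $h$-chances for $v$ or $\frac12$-upsets of $u_0$. While $\hmu_v\le\frac12-h$, every observation of $v$ after round $t_0$ occurs in such a round. Indeed, pulling $v$ requires a chance, and pulling an arm that pays $0$ requires an upset.

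Put $n=t_0+\lfloor(1+\delta)\E[\Pi]\rfloor$. By Markov's inequality, $t_0+\Pi\le n$ with probability at least $\delta/(1+\delta)$. Let $F_n$ be the event that $\hmu_{v,i}\le\frac12-h$ for all $i\le n$. It is independent of $\Pi$. When both events occur, $v$ is observed at most $n$ times. Therefore
\begin{equation}\label{eq:trap}
\E[R(T)]\ge\delta(T-n)\frac{\delta}{1+\delta}\PP(F_n).
\end{equation}

Let $I=\kl(\frac12-h-\delta,\frac12+\delta)+\delta$, and consider the alternative law in which $v$ has mean $\frac12-h-\delta$. Under that law, $\bigcap_iF_i$ has positive probability, since a walk with negative drift can stay nonpositive forever. Moreover, by the strong law, the log-likelihood ratio of the first $i$ entries minus $iI$ is almost surely bounded above in $i$. A change of measure gives $\PP(F_n)\ge c_0e^{-nI}$, where $c_0>0$ does not depend on $n$.

The left side of \eqref{eq:trap} is $O(\log T)$, so $\liminf n/\log T\ge1/I$. Hence $p_v(h)+q_{u_0}(\frac12)\ge1/((1+\delta)I)$. Let $\delta\to0$ and apply Lemma \ref{lem:upset} with $h'=\frac14$.
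\end{proof}

The graph enters because one round can give chances only to a restricted set of arms, and doing so upsets every arm that is blind to one of them.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] On an undirected graph, every scheduled rule has $\Gamma\ge\lambda=\kappa-1$.
\item[(b)] On any graph, every additive scheduled rule has $\Gamma\ge\lambda$.
\item[(c)] On any graph, every scheduled rule with light-tailed noise $\xi$ has $\Gamma\ge\Lambda(\xi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\Gamma<\infty$. Then $r$ is finite everywhere, because it is nonincreasing. Fix $\epsilon\in(0,1)$. Since $\kl(\frac12-h,\frac12)\sim2h^2$, Lemmas \ref{lem:upset} and \ref{lem:chance} give an $h_0>0$ such that
\begin{equation}\label{eq:pq}
p_v(h)\ge\frac{1-\epsilon}{2h^2},\qquad q_u(h)\le\frac{\Gamma+\epsilon}{2h^2}\qquad\text{for all $h\le h_0$, $v\in V_0$ and $u$.}
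\end{equation}
In each part we let $\epsilon\to0$ at the end.

\emph{(a)} Let $C_t$ be the set of arms for which $t$ is an $h$-chance. Two nonadjacent arms $u,v\in C_t$ would satisfy both $f_{t,v}(\frac12)>f_{t,u}(\frac12)$ and the reverse inequality. So $C_t$ is a clique. If $C_t\not\subseteq N(u)$, then $t$ is an $h$-upset of $u$. Applying \eqref{eq:lp} to the weights $x_C=\sum_t\PP(C_t=C)$ gives
\begin{equation}\label{eq:und}
\max_uq_u(h)\ge\lambda\min_{v\in V_0}p_v(h).
\end{equation}
With \eqref{eq:pq}, this yields $\Gamma+\epsilon\ge(1-\epsilon)\lambda$.

\emph{(b)} In a directed graph $C_t$ need not be a clique, so we slice the noise by depth. For $s>0$ let
\[
C_t(s)=\{v\in V_0:\ D_v(Z_t)\le s<D_v(Z_t)+M_v(Z_t)\}.
\]
If $C_t(s)\not\subseteq N(u)$, then $D_u(Z_t)>s$ by \eqref{eq:DM}, and in particular $u\notin C_t(s)$. Thus $C_t(s)$ is a clique. Take $0<h_1<h_0$ and set
\[
x_C=\sum_t\int_{h_1}^{h_0}s\,\PP(C_t(s)=C)\,ds,\qquad\text{so that}\qquad
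\mathrm{load}(u)\le\int_{h_1}^{h_0}sQ_u(s)\,ds .
\]
Let $\phi(z)=\int_0^zs\one\{h_1\le s\le h_0\}\,ds$. Round $t$ contributes $\E[\phi(D_v+M_v)-\phi(D_v)]$ to $\mathrm{cover}(v)$. On $[0,h_0]$ the function $\phi$ is convex with $\phi(0)=0$, hence superadditive. So the difference inside the expectation is at least $\phi(M_v)$, unless $M_v>0$ and $D_v+M_v>h_0$. In that case the shortfall is at most $h_0^2/2$, and by \eqref{eq:DM} the round is an $h_0$-upset of any fixed $u_0\in B(v)$. Therefore
\[
\mathrm{cover}(v)\ge\int_{h_1}^{h_0}sP_v(s)\,ds-\frac{h_0^2}2Q_{u_0}(h_0).
\]
Insert both bounds into \eqref{eq:lp}, divide by $\log T$, and let $T\to\infty$. Fatou's lemma applies in both directions, because $Q_u(s)\le Q_u(h_1)=O(\log T)$. By \eqref{eq:pq},
\[
\frac{\Gamma+\epsilon}2\log\frac{h_0}{h_1}\ge\lambda\Big(\frac{1-\epsilon}2\log\frac{h_0}{h_1}-\frac{\Gamma+\epsilon}4\Big).
\]
Letting $h_1\to0$ gives $\Gamma+\epsilon\ge(1-\epsilon)\lambda$.

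\emph{(c)} Fix an arm $u$, an arm $v\in V_0$, and $u_0\in B(v)$. Let $D$ and $M$ be \emph{independent} copies of $D_u(\xi)$ and $M_v(\xi)$. With $\omega(z)=\sum_t\PP(\eta_t\le z)$, we have
\[
P_v(s)=\E[\omega(M/s)],\qquad Q_u(s)=\E[\omega(D/s)].
\]
Both are taken to be zero at $s=\infty$. Define $P_v^A$ and $Q_u^A$ by replacing $\omega(z)$ with $\omega(\min\{z,A\})$. Fubini's theorem gives the identity
\begin{equation}\label{eq:swap}
\E[P^A_v(h/D)]=\E[\omega(\min\{MD/h,A\})]=\E[Q^A_u(h/M)].
\end{equation}

Two facts allow us to pass to the limit. First, \eqref{eq:pq} forces $\PP(M>0)>0$, and $D_{u_0}\ge M_v$. So for small $s$,
\[
Q_u^A\le\omega(A)\le Q_{u_0}(s)/\PP(D_{u_0}(\xi)\ge As)=O(\log T).
\]
Second, light tails give, for each fixed $s$,
\[
P_v(s)-P_v^A(s)\le\sum_t\PP\big(\eta_t>A,\ D_{u_0}(\xi_t)\ge\eta_ts\big)\le\epsilon_A\,Q_{u_0}(s/2),
\]
where $\epsilon_A\to0$ as $A\to\infty$, uniformly in $T$.

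Divide \eqref{eq:swap} by $\log T$ and apply Fatou's lemma in both directions. Then let $A\to\infty$, using monotone convergence. We obtain $\E[p_v(h/D)]\le\E[q_u(h/M)]$. By monotonicity, the bounds \eqref{eq:pq} hold at all arguments up to an additive constant. Hence
\[
(1-\epsilon)\E[D^2]\le(\Gamma+\epsilon)\E[M^2]+O(h^2).
\]
Let $h\to0$ and maximize over $u$ and $v$.
\end{proof}

A worse polynomial dependence on the gap does not avoid the barrier.

\begin{corollary}\label{cor:poly}
Let $G$ be undirected. If a scheduled rule has $r(x)\le Ax^{-s}$ for all $x$, where $A,s\ge1$, then $\kappa-1\le(8\cdot4^sA)^{(s+1)/2}$.
\end{corollary}
\begin{proof}
Take $h=(32\cdot4^sA)^{-1/2}$. Since $\kl(\frac12-h,\frac12)\le4h^2$, Lemma \ref{lem:chance} gives $p_v(h)\ge4^{s+1}A$. Lemma \ref{lem:upset} gives $q_u(h)\le A(2/h)^{s+1}$. Now apply \eqref{eq:und}, whose proof did not use $\Gamma<\infty$.
\end{proof}

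\subsection{Analysis of Algorithm \ref{alg:exact}}
In the upper bounds, arm $1$ is the best arm and $0<\delta<\Delta/2$. Implied constants may depend on $G$, the instance and $\delta$. A suboptimal arm $u$ is \emph{inflated} if $\hmu_u>\mu_u+\delta$.

The main danger is that inflated arms take the bonus rounds meant for arm $1$. The random greedy rounds prevent this.

\begin{lemma}\label{lem:safe}
Let $n_0=\lceil\log^2T\rceil$. With probability $1-O(1/T)$, Algorithm \ref{alg:exact} makes at most $Kn_0$ suboptimal pulls after cycle $2n_0$.
\end{lemma}
\begin{proof}
Let $T$ be large, $n_1=\lceil\log T/\log\log T\rceil$ and $L'=\log T+2\log\log T$. Call a round \emph{blocked} if its cycle has $\theta_i\le1$ and some arm has $\hmu_u>\max\{\hmu_1,\mu_1-\delta\}$. Consider three events:
\begin{enumerate}
\item[(i)] $\hmu_{1,n}>\mu_1-\sqrt{L'/(2n)}$ for all $n\le n_0$;
\item[(ii)] $|\hmu_{u,n}-\mu_u|\le\delta$ for all $u$ and all $n>n_0$;
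\item[(iii)] fewer than $n_1$ of the first $Kn_0+n_1$ blocked rounds are bonus rounds.
\end{enumerate}
By Hoeffding's inequality, (i) and (ii) fail with probability $O(1/T)$. Whether a round is blocked is decided before its coin is tossed. So (iii) fails with probability at most $\big((Kn_0+n_1)\log^{-4}T\big)^{n_1}\le1/T$.

Assume all three events. A blocked greedy round pulls an inflated arm, and (ii) allows at most $Kn_0$ such pulls. With (iii), this shows that fewer than $n_1$ bonus rounds are blocked in the entire run.

We claim that arm $1$ is observed in every unblocked bonus round with $1\in C_j$. This is clear when $\theta_i>1$, since an arm of $O(C_j)$ is then pulled. Otherwise, by induction, arm $1$ already has $n\ge m(i-1)-n_1$ observations. Hence
\[
2n\theta_i^2\ge L-2(m+n_1)\ge L'.
\]
By (i) or (ii), $\hmu_1+\theta_i>\max\{\hmu_1,\mu_1-\delta\}$. As the round is unblocked, the score of arm $1$ exceeds every score outside $O(C_j)$. So an arm of $O(C_j)$ is pulled, and it reveals arm $1$. This proves the claim.

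After cycle $2n_0$, arm $1$ therefore has more than $n_0$ observations, so $\hmu_1\ge\mu_1-\delta$. By then also $\theta_i<\Delta-2\delta$. Every later suboptimal pull is thus a pull of an inflated arm.
\end{proof}

\begin{theorem}\label{thm:exact}
On every graph and every instance, Algorithm \ref{alg:exact} satisfies
\[
\limsup_{T\to\infty}\frac{\E[R(T)]}{\log T}\le\frac{\lambda}{2\Delta}.
\]
Consequently, the minimum of $\Gamma$ over additive scheduled rules is exactly $\lambda(G)$. On an undirected graph, the minimum over all scheduled rules is exactly $\kappa(G)-1$.
\end{theorem}
\begin{proof}
Call a round \emph{accurate} if $|\hmu_u-\mu_u|\le\delta$ for all $u$. In an accurate round, a suboptimal pull requires a bonus round with $1\notin O(C_j)$. There are at most $\lambda m$ such indices $j$. For one of them, let $g\ge\Delta$ be the smallest gap in $O(C_j)$. The pull costs at most $g+2\delta$. It also requires $\theta_i\ge g-2\delta$, which holds in at most $L/(2m(g-2\delta)^2)$ cycles. Since $(g+2\delta)/(g-2\delta)^2$ decreases in $g$, accurate rounds cost at most
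\begin{equation}\label{eq:acc}
\frac{\lambda L}{2}\cdot\frac{\Delta+2\delta}{(\Delta-2\delta)^2}.
\end{equation}

Each cycle with $\theta_i>1$ has $\ell$ rounds and observes every arm at least $m$ times. By Hoeffding's inequality, these cycles contain $O(1)$ inaccurate rounds in expectation. They leave each arm with at least $L/2-m$ observations.

A later inaccurate round therefore requires the event $F$ that $|\hmu_{u,n}-\mu_u|>\delta$ for some $u$ and some $n\ge L/2-m$. We have $\PP(F)=O(T^{-\delta^2})$. The length of the first $2n_0$ cycles is independent of $F$ and has mean $O(\log^6T)$. By Lemma \ref{lem:safe},
\[
\E[R(T)\one_F]=O(T^{-\delta^2}\log^6T)+O(1).
\]
Add \eqref{eq:acc}, use $L\sim\log T$, and let $\delta\to0$. Algorithm \ref{alg:exact} is an additive scheduled rule, so Theorem \ref{thm:lower} gives the remaining statements.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:any}}
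An anytime rule must recover from arbitrarily bad early estimates. We control the recovery time with an exponential form of Hardy's inequality, which is the source of the factor four.

\begin{lemma}\label{lem:hardy}
Let $y_i=\mu_1-\hmu_{1,i}$. For every $n\ge1$,
\[
\E\exp\Big(\frac12\sum_{i=1}^ny_i^2+ny_n^2\Big)\le2\sqrt n .
\]
\end{lemma}

Call a round \emph{low} if $\hmu_1<\mu_1-\delta$.

\begin{lemma}\label{lem:recover}
Suppose that an anytime algorithm first pulls every arm once, and that for all large $t$ it satisfies the following conditions given any past.
\begin{enumerate}
\item[(i)] If no suboptimal arm has $\hmu_u>\mu_1$, then arm $1$ is observed with probability at least $(1+2/h^2)/t$, where $h=\max\{\delta,\mu_1-\hmu_1\}$.
\item[(ii)] With probability at least $\frac12$, we have $\hmu_{k_t}\ge\max_k\hmu_k-\delta$.
\end{enumerate}
Then the expected total numbers of low rounds and of pulls of inflated arms are finite.
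\end{lemma}
\begin{proof}
Let $Y$ count the pairs $(u,n)$ with $u\ne1$ and $\hmu_{u,n}>\mu_u+\delta$. The number $J_t$ of pulls of inflated arms up to round $t$ is at most $Y$. A single arm contributes at least $j$ pairs with probability at most $\sum_{n\ge j}e^{-2n\delta^2}$. By independence of the tables, $\E[e^{\delta^2Y/2}]<\infty$. This settles the inflated pulls.

Now condition on all the tables. Let $g_i=\frac12\max\{\delta,y_i\}^2$, and let $\tau(t)$ be the number of observations of arm $1$ after round $t$. Define
\[
W_t=t\exp\Big(-\sum_{i<\tau(t)}g_i-\frac{\delta^2}2J_t\Big).
\]
We claim that, for $t$ beyond a constant $t_1$, the exponential factor loses at least a fraction $1/t$ of its value in conditional expectation.
\begin{itemize}
\item In the case covered by (i), put $g=g_{\tau(t-1)}=h^2/2$. The expected fraction lost is at least $(1+1/g)(1-e^{-g})/t\ge1/t$.
\item Otherwise, by (ii), with probability at least $\frac12$ the pulled arm is arm $1$ or is inflated. The expected fraction lost is at least $\frac12(1-e^{-\delta^2/2})$, which exceeds $1/t$ for large $t$.
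\end{itemize}
Since $\frac t{t-1}(1-\frac1t)=1$, the process $(W_t)_{t\ge t_1}$ is a supermartingale, and $W_{t_1}\le t_1$.

Let $\sigma_n$ be the round of the $(n+1)$st observation of arm $1$. Optional stopping and monotone convergence give
\[
\E[\sigma_n\mid\text{tables}]\le2t_1\exp\Big(\sum_{i\le n}g_i+\frac{\delta^2}2Y\Big).
\]
The number of low rounds is at most $\sum_n\sigma_n\one\{y_n>\delta\}$. When $y_n>\delta$,
\[
\sum_{i\le n}g_i\le\frac12\sum_{i\le n}y_i^2+ny_n^2-\frac{n\delta^2}2 .
\]
Finally, $Y$ is independent of the table of arm $1$. By Lemma \ref{lem:hardy}, the expected number of low rounds is at most
\[
4t_1\E[e^{\delta^2Y/2}]\sum_n\sqrt n\,e^{-n\delta^2/2}<\infty.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:anytime}
Algorithm \ref{alg:any} satisfies
\[
\limsup_{T\to\infty}\frac{\E[R(T)]}{\log T}\le\frac{a\,\E[D_1(\xi)^2]}{\Delta}+b\,\E[D_1(\xi)].
\]
Hence $\Gamma\le4\Lambda(\xi)$. For a suitable bounded noise, $\Gamma\le4\lambda(G)$.
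\end{theorem}
\begin{proof}
We check the conditions of Lemma \ref{lem:recover}. Condition (ii) holds because $\eta_t\to\infty$ in probability. Condition (i) is trivial if $1\notin V_0$. Otherwise, in the case covered by (i), every arm has $\hmu_u\le\hmu_1+h$. So arm $1$ is observed whenever $\eta_th<M$, where $M=M_1(\xi_t)$.

Choose $A$ with $\E[(aM^2/\delta^2+bM)\one\{M>A\}]\le1$. For large $t$ and all $h\in[\delta,1]$,
\[
t\,\PP(\eta_th<M)=\E\min\Big\{t,\frac{aM^2}{h^2}+\frac{bM}h\Big\}
\ge\E\Big[\Big(\frac{aM^2}{h^2}+bM\Big)\one\{M\le A\}\Big]\ge\frac2{h^2}+1 .
\]
Thus low rounds and inflated pulls contribute $O(1)$ to the expected regret.

Consider a round that is not low, and let $S$ consist of arm $1$ and the uninflated arms. Put $\gamma=1-2\delta/\Delta$. Then $g_u:=\hmu_1-\hmu_u\ge\gamma\Delta_u$ for $u\in S$. Define
\[
H(z)=\max_{u\in S}\,(\xi_{t,u}-\xi_{t,1}-zg_u),\qquad\text{so that}\qquad0\le H(z)\le\big(D_1(\xi_t)-z\gamma\Delta\big)_+ .
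\]
If $k_t\in S$, then $k_t$ attains this maximum at $z=\eta_t$, and almost surely $g_{k_t}=-H'(\eta_t)$. The density of $\eta_t$ is at most $(2az+b)/t$. Integrating by parts, conditionally on the past,
\[
\E[\Delta_{k_t}\one\{k_t\in S\}]\le\frac1{\gamma t}\E\Big[bH(0)+2a\int_0^\infty H(z)\,dz\Big]
\le\frac1{\gamma t}\Big(b\,\E[D_1]+\frac{a\,\E[D_1^2]}{\gamma\Delta}\Big).
\]
Sum over $t$ and let $\delta\to0$. This gives the regret bound and $\Gamma\le2a\max_u\E[D_u^2]=4\Lambda(\xi)$.

For the last statement, let $\xi$ be the indicator vector of $O(C_j)$ for a uniformly random $j$. Then $\E[D_u^2]\le\lambda m/\ell$ and $\E[M_v^2]\ge m/\ell$, so $\Lambda(\xi)\le\lambda$.
\end{proof}

We now specialize to Boltzmann exploration with a prior, $p_{t,k}\propto\pi_ke^{\eta_t\hmu_k}$, where $\pi$ is a positive probability vector. Put
\[
\Phi(x)=\int_0^\infty\frac{z\,dz}{1+e^z/x},\qquad
\rho_\pi=\max_v\frac{\pi(B(v))}{\pi_v},\qquad
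\Lambda_\pi=\frac{\Phi(1/\pi_{\min}-1)}{\Phi(1/\rho_\pi)}.
\]

\begin{corollary}\label{cor:boltz}
The best coefficient of Boltzmann exploration with prior $\pi$, over all scheduled learning rates, lies in $[\Lambda_\pi,4\Lambda_\pi]$. In particular, the following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] For \eqref{eq:BE} it is $\Theta(d\log^2K)$, where $d=\max_v|B(v)|$.
\item[(b)] If $G$ is undirected, then for the best prior it is $\Theta(\rho\log^2K)$, where $\rho$ is the spectral radius of the complement of $G$.
\end{enumerate}
\end{corollary}
\begin{proof}
The noise is $\xi_k=\log\pi_k+{}$Gumbel. For $z>0$,
\[
\PP(D_u\ge z)=\frac1{1+e^z\pi_u/(1-\pi_u)},\qquad \PP(M_v\ge z)=\frac1{1+e^z\pi(B(v))/\pi_v}.
\]
So $\Lambda(\xi)=\Lambda_\pi$, and Theorems \ref{thm:lower}(c) and \ref{thm:anytime} apply. The function $\Phi$ is increasing. It has order $x$ for $x\le1$ and order $\log^2(1+x)$ for $x\ge1$. This proves (a).

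For (b), let $A$ be the adjacency matrix of the complement, so that $\rho\ge1$. Every prior has $1/\pi_{\min}\ge K$, and $\rho_\pi\ge\rho$ by the Collatz--Wielandt formula. Conversely, take $\pi$ proportional to $y=\sum_{j\ge0}(A/2\rho)^j\one$. Then $y\ge\one$, $Ay\le2\rho y$ and $\one^\top y\le2K$. Hence $\rho_\pi\le2\rho$ and $1/\pi_{\min}\le2K$.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:fix}}
The next result shows that the barrier can be removed without using counts.

\begin{theorem}\label{thm:fix}
On an undirected graph, Algorithm \ref{alg:fix} has $\Gamma\le4(\beta(G)-1)$.
\end{theorem}
\begin{proof}
Some kept arm reveals arm $1$ and has empirical mean at least $\hmu_1$. Also, $k^*$ is pulled with probability at least $\frac12$. These two facts give both conditions of Lemma \ref{lem:recover}.

In a round that is not low, an uninflated suboptimal arm $u$ has $\hmu_{k^*}-\hmu_u\ge\gamma\Delta_u$, where $\gamma=1-2\delta/\Delta$. At most $\beta(G)-1$ such arms are kept. Each contributes expected regret at most $(1+2/(\gamma^2\Delta))/t$. Sum over $t$ and let $\delta\to0$.
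\end{proof}

\subsection{Data-Dependent Learning Rates}
Unrestricted algorithms have worst-case regret $\sqrt{\beta(G)T}$ up to logarithms \cite{MS,CHK}. Adapting the learning rate does not reach this rate.

\begin{theorem}\label{thm:minimax}
Let $G$ be undirected. Consider rules that pull every arm once and then maximize $\hmu_k+\xi_{t,k}/\eta_t$. The sequence $(\xi_t)$ has any law independent of the tables, and $\eta_t\in(0,\infty]$ may depend arbitrarily on the history and on $\xi_t$. The following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] For $T\ge\kappa^3$, every such rule has regret $\Omega(\sqrt{\kappa T})$ on some instance.
\item[(b)] Some such rule, which is also scheduled, has regret $O(K+\sqrt{\kappa T\log(KT)})$ on all instances.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
For bounded $\kappa$ this is the standard two-point bound $\Omega(\sqrt T)$, which holds for every algorithm even with full information. So let $\kappa$ exceed a large absolute constant.

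Set $\xi_t=0$ in the initial rounds. The set $C_t=\{v:\xi_{t,v}>\xi_{t,u}\text{ for all }u\in B(v)\}$ is a clique. By the definition of $\kappa$, some $v$ has $\sum_{t\le T}\PP(v\in C_t)\le T/\kappa$. Put $n=\lceil4T/\kappa\rceil$. With probability at least $\frac12$, we have $v\in C_t$ in at most $n/2$ rounds.

Use the instance of Lemma \ref{lem:chance} with $\delta=n^{-1/2}$. By the central limit theorem, $n(\hmu_{v,n}-\frac12)\le-3\sqrt n$ with probability bounded away from zero. The next $n$ entries add drift $\sqrt n$ to this sum. By Kolmogorov's inequality, their centered partial sums stay below $\sqrt n$ with probability at least $\frac34$. Thus, with probability bounded away from zero and independently of $(\xi_t)$, we have $\hmu_{v,i}<\frac12$ for all $n\le i\le2n$.

Suppose that both events occur. If $v$ is observed fewer than $2n$ times, then
\[
R(T)\ge(T-2n)/\sqrt n=\Omega(\sqrt{\kappa T}).
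\]
Otherwise, consider observations $n+1,\dots,2n$ of $v$. Apart from its initial pull, $v$ can be pulled during this stretch only when $v\in C_t$. So at least $n/2-1$ of these observations come from arms that pay $0$. Then $R(T)=\Omega(T/\kappa)$, and $T/\kappa\ge\sqrt{\kappa T}$.
\end{proof}

\section{Examples}
Table \ref{tab} evaluates Theorem \ref{thm:exact} and Corollary \ref{cor:boltz} on four graphs. Under one-sided feedback, $N(u)=\{u,\dots,K\}$. The random graph has edge probability $\frac12$, and its row uses the standard high-probability estimates of its independence and chromatic numbers.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Graph & $\beta(G)$ & Best additive rule & Boltzmann, best prior & Boltzmann \eqref{eq:BE}\\
\midrule
No side observations & $K$ & $K-1$ & $\Theta(K\log^2K)$ & $\Theta(K\log^2K)$\\
Clique and one isolated arm & $2$ & $1$ & $\Theta(\sqrt K\log^2K)$ & $\Theta(K\log^2K)$\\
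Random graph & $\Theta(\log K)$ & $\Theta(K/\log K)$ & $\Theta(K\log^2K)$ & $\Theta(K\log^2K)$\\
One-sided feedback & $1$ & $K-1$ & $\ge K-1$ & $\Theta(K\log^2K)$\\
\bottomrule
\end{tabular}
\caption{Optimal coefficients $\Gamma$ of scheduled rules.}\label{tab}
\end{table}

For comparison, the elimination algorithm of \cite{CHK} has regret $O(\beta(G)\log K\,\log T/\Delta)$ for $T\ge K$ on every directed graph with self-loops. In the last two rows, additive scheduled rules therefore pay nearly a factor $K$ more than necessary. In the first row, scheduling costs nothing, and the factor $\log^2K$ is due to the choice of Gumbel noise.

\section{Conclusion}
At logarithmic regret, additive scheduled exploration turns a feedback graph into a bandit with exactly $\lambda(G)+1$ arms. This matches the Lai--Robbins coefficient when there are no side observations, but it is exponentially larger than the independence number on most graphs. The exact constant is attained here with a known horizon. For anytime rules, and for Gumbel noise in particular, a factor of four remains between our bounds. We also leave open the optimal coefficient of nonlinear scores on directed graphs.

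\begin{thebibliography}{99}
\bibitem{AL} N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
\bibitem{BJ} J.~Bian and K.-S.~Jun. Maillard sampling: Boltzmann exploration done optimally. AISTATS, 2022.
\bibitem{Caron} S.~Caron, B.~Kveton, M.~Lelarge and S.~Bhagat. Leveraging side observations in stochastic bandits. UAI, 2012.
\bibitem{CGLN} N.~Cesa-Bianchi, C.~Gentile, G.~Lugosi and G.~Neu. Boltzmann exploration done right. NeurIPS, 2017.
\bibitem{CHK} A.~Cohen, T.~Hazan and T.~Koren. Online learning with feedback graphs without the graphs. ICML, 2016.
\bibitem{GKL} A.~Garivier, E.~Kaufmann and T.~Lattimore. On explore-then-commit strategies. NeurIPS, 2016.
\bibitem{ABE} H.~Gupta, S.~T.~Kong, R.~Srikant and W.~Wang. Almost Boltzmann exploration. arXiv:1901.08708, 2019.
\bibitem{HIT} J.~Honda, S.~Ito and T.~Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. ALT, 2023.
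\bibitem{KPS} J.~K\"orner, C.~Pilotto and G.~Simonyi. Local chromatic number and Sperner capacity. \emph{J.\ Combin.\ Theory Ser.\ B}, 2005.
\bibitem{LR} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv.\ Appl.\ Math.}, 1985.
\bibitem{LST} T.~Lykouris, K.~Sridharan and \'E.~Tardos. Small-loss bounds for online learning with partial information. arXiv:1711.03639, 2017.
\bibitem{LTW} T.~Lykouris, \'E.~Tardos and D.~Wali. Feedback graph regret bounds for Thompson sampling and UCB. ALT, 2020.
\bibitem{MS} S.~Mannor and O.~Shamir. From bandits to experts: on the value of side-observations. NeurIPS, 2011.
\bibitem{SS} Y.~Seldin and A.~Slivkins. One practical algorithm for both stochastic and adversarial bandits. ICML, 2014.
\bibitem{SDL} K.~Shanmugam, A.~Dimakis and M.~Langberg. Local graph coloring and index coding. ISIT, 2013.
\bibitem{ST} G.~Simonyi, G.~Tardos and A.~Zsb\'an. Relations between the local chromatic number and its directed version. \emph{J.\ Graph Theory}, 2015.
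\bibitem{WGS} Y.~Wu, A.~Gy\"orgy and C.~Szepesv\'ari. Online learning with Gaussian payoffs and side observations. NeurIPS, 2015.
\end{thebibliography}

\appendix
\section*{Supplementary Material}
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:graph}}
A clique containing $u$ lies inside $N(u)$. So $\mathrm{load}(u)\le\sum_Cx_C-\mathrm{cover}(u)$, which gives $\lambda+1\le\kappa$. For the other direction, take optimal weights for $\lambda$. A random clique that contains each arm with probability at least $p$ shows that $\kappa\le1/p$.

In general, mark each clique independently with probability $1-e^{-sx_C}$, where $e^{-s}=\lambda/(\lambda+1)$. Select $u$ if some marked clique contains $u$ and all marked cliques lie inside $N(u)$. The selected arms form a clique. The two conditions concern disjoint families of cliques, so $u$ is selected with probability at least $(1-e^{-s})e^{-s\lambda}\ge1/(e(\lambda+1))$.

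If $G$ is undirected, draw cliques repeatedly with probabilities proportional to $x_C$. Select $u$ if a clique containing $u$ appears before any clique that is not inside $N(u)$. This has probability at least $1/(1+\lambda)$. If two nonadjacent arms were both selected, each would first appear strictly before the other. So the selected arms form a clique. \qed

\subsection{Proof of Lemma \ref{lem:hardy}}
Let $X$ be $\mu_1$ minus a reward of arm $1$. Hoeffding's lemma gives $\E[e^{zX}]\le e^{z^2/8}$. Write $e^{Ay^2}=\E[e^{\sqrt{2A}\,y\zeta}]$ with $\zeta$ standard normal. It follows that, for $0<A<2$ and real $s$,
\begin{equation}\label{eq:lin}
\E[e^{A(s+X)^2}]\le(1-A/2)^{-1/2}\exp\Big(\frac{As^2}{1-A/2}\Big).
\end{equation}
Let $E_n$ be the exponent in the lemma and let $S_n=ny_n$. Then
\[
E_n=\frac12\sum_{i<n}y_i^2+A_nS_n^2,\qquad A_n=\frac1n+\frac1{2n^2}\le\frac1{n-1/2}.
\]
For $n\ge2$ this gives $A_n/(1-A_n/2)\le1/(n-1)$ and $1-A_n/2\ge(n-1)/n$. Applying \eqref{eq:lin} with $s=S_{n-1}$ yields
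\[
\E[e^{E_n}]\le\sqrt{n/(n-1)}\;\E[e^{E_{n-1}}].
\]
Finally, \eqref{eq:lin} with $A_1=\frac32$ and $s=0$ gives $\E[e^{E_1}]\le2$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}(b)}
Number the rounds after the initial pulls by $s=1,2,\dots$. Put
\[
L=\log(2KT^2),\qquad w(n)=\sqrt{L/n},\qquad z_s=\frac s{100\kappa}.
\]
By shrinking the cliques of an optimal cover, we obtain a random clique $C$ that contains each arm with probability exactly $1/\kappa$. In round $s$, with probability $\frac12$ the rule is greedy and pulls the empirical leader, with ties broken by label. Otherwise it adds the bonus $3w(z_s)$ to the arms of a fresh copy of $C$ before maximizing.

Let $n_s$ be the number of earlier observations of the arm pulled in round $s$. The $j$th pull inside any fixed clique has $n_s\ge j$. Averaging over $C$ and using Jensen's inequality,
\begin{equation}\label{eq:count}
\#\{s:n_s<z\}\le\kappa z,\qquad\sum_sw(n_s)\le2\sqrt{\kappa LT}.
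\end{equation}
Call round $s$ \emph{settled} if the leader has at least $z_s$ observations. By the Hoeffding and Chernoff bounds, the following hold with probability $1-O(1/T)$:
\begin{itemize}
\item $|\hmu_{u,n}-\mu_u|\le w(n)$ for all $u$ and all $n\le T$;
\item for every $j\ge400\kappa L$, the first $j$ unsettled rounds, if they exist, include at least $j/4$ greedy rounds;
\item for every $j\ge400\kappa L$, arm $1$ gets the bonus in at least $j/(4\kappa)$ of the first $j$ settled rounds, if they exist.
\end{itemize}

Assume these events and let $s\ge900\kappa L$. By \eqref{eq:count}, at most $s/100$ earlier rounds were both greedy and unsettled. So at least half of the earlier rounds were settled, and arm $1$ got the bonus in at least $(s-1)/(8\kappa)\ge z_s$ of those.

We claim that arm $1$ is observed in every settled round in which it gets the bonus. For $s<900\kappa L$ this holds because the bonus exceeds $1$. For larger $s$, arm $1$ has at least $z_s$ observations by induction. Its score is then at least $\mu_1+2w(z_s)$, while every empirical mean is at most $\mu_1+w(z_s)$. So an arm of $C$ is pulled, and it reveals arm $1$.

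Consequently $\hmu_1\ge\mu_1-w(z_s)$ for all $s\ge900\kappa L$, and the arm pulled in such a round has gap at most $4w(z_s)+w(n_s)$. For smaller $s$ this bound exceeds $1$, so it holds there too. Summing and using \eqref{eq:count} gives
\[
\E[R(T)]\le K+82\sqrt{\kappa LT}+O(1).
\]
\qed

\end{document}
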